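# An $s^{3/2}$ Barrier for Binary Inequality Checking in Hybrid Compressed Sensing with Few Linear Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid compressed sensing (CS) observes an $s$-sparse signal in $\mathbb R^n$ through $m_r$ linear and $m_o$ binary measurements. Tai, Hsieh, and Lu proposed two greedy algorithms that fit candidate supports by least squares and keep the fit satisfying the most binary inequalities. Their guarantees require $m_r\ge n$. We analyze the algorithms with few linear measurements, for noiseless Gaussian data and $s^K\le n\le\exp(s^{1/4})$, where $K$ is a large constant.

First, we give an explicit signal on which, with high probability, the first algorithm finds only an $O(\log s/\log n)$ fraction of the support whenever $1.5s\le m_r\le cs\log n$ and $m_o\le c\sqrt s\,m_r$. If also $m_o\ge Cs\log n$, the second algorithm makes no progress from a fixed guess whose only correct index is the dominant one. When in addition $m_r$ has order $s\log n$, it cannot repair the output of the first algorithm. Thresholding recovers the same signal from $s$ linear and $O(s\log n)$ binary measurements.

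Then, we show that the exponent $3/2$ is exact for the first algorithm when $m_r$ is a small constant multiple of $s\log n$. In that case, $O(s^{3/2}\log^3 n)$ binary measurements suffice to find a $1-\varepsilon$ fraction of the support of each signal with a dominant entry and no very small nonzero entry.

## I. Introduction

Compressed sensing (CS) recovers a sparse signal from a small number of linear measurements. The one-bit CS [2] keeps only their signs. The hybrid CS uses both types, and without noise one observes
$$y_r=A_rx\in\mathbb R^{m_r},\qquad y_o=\operatorname{sign}(A_ox)\in\{\pm1\}^{m_o}.$$
The purpose of the combination is to let inexpensive bits locate the support, so that few linear measurements are needed.

Tai, Hsieh, and Lu [1] implement this idea by *binary inequality checking*. A candidate support is fitted to $y_r$ by least squares and scored by the number of entries of $y_o$ that the fit reproduces. Their Algorithm 1 grows a support greedily with this score, and their Algorithm 2 improves a support by swaps.

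Theorems 5 and 6 of [1] assume that $A_r$ has the restricted isometry property of order $n$, which forces $m_r\ge n$. The experiments in [1] use as few as $1.5s$ linear measurements. Moreover, orthogonal matching pursuit needs no bits once $m_r\ge Cs\log n$ [3]. The natural question is therefore how many bits the two algorithms need when $m_r$ is below that level.

In this study, we prove a lower bound of order $\sqrt s\,m_r$ for this range. We match it up to logarithmic factors for Algorithm 1 when $m_r$ is a small multiple of $s\log n$.

### A. Related Works

For the hybrid CS, we know of no analysis of these algorithms other than [1].

For the one-bit CS, correlation thresholding finds the support from $O(s\log n)$ Gaussian measurements when no nonzero entry is too small [4], [5]. Iterative methods such as [6], [7] select coordinates through correlations or gradients, and our lower bounds do not apply to them. The exponent $3/2$ also appears in upper bounds for recovering all binary sparse vectors with one matrix [8]. Our lower bounds concern a single fixed signal.

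In statistics, the number of satisfied inequalities is Manski's score [9]. Its cube-root behavior was established by Kim and Pollard [10] and studied in high dimensions in [11]. That behavior is the intuition behind our exponent. Those works treat global maximizers with noisy labels, whereas we follow a greedy path on noiseless data. Chen, Sheehan, and Zadik [12] prove that low-temperature local search loses a polynomial factor in sparse principal component analysis, but not in sparse linear regression.

Our proofs borrow two ideas. Comparing an algorithm with a run that cannot see some columns comes from Tropp and Gilbert [3]. They hide the columns outside the support, while we hide columns inside it. Our occupation estimate uses the moment method of Darling and Kac [13].

### B. Contributions

All results concern noiseless Gaussian measurements and $s^K\le n\le\exp(s^{1/4})$.

- **Lower bound for support detection.** For $1.5s\le m_r\le cs\log n$ and $m_o\le c\sqrt s\,m_r$, Algorithm 1 misses almost all of the support of an explicit signal (Theorem 1).
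- **Lower bound for support modification.** In the same range, with $m_o\ge Cs\log n$, Algorithm 2 fails from a fixed guess whose only correct index is the dominant one. If $m_r$ has order $s\log n$, it also fails from the output of Algorithm 1 (Theorem 2).
- **A nearly matching upper bound.** For $\lambda s\log n\le m_r\le s\log n$ with any fixed $\lambda>0$, Algorithm 1 finds a $1-\varepsilon$ fraction of the support from $O(s^{3/2}\log^2n\log s)$ bits. This holds for each signal in a class containing our example (Theorem 3).

### C. Organizations

Sec. II describes the model and the algorithms. Sec. III states the lower bounds, and Sec. IV the upper bound. Sec. V concludes. The main proofs are in the appendices.

## II. Preliminaries

### A. Notations

The algorithms are unaffected by rescaling the matrices, so we let $A_r$ and $A_o$ have independent standard normal entries. We write $a_p$ for column $p$ of $A_r$, $b_i$ for row $i$ of $A_o$, and $e_p$ for a coordinate vector. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $x_\Omega$ is $x$ with its entries outside $\Omega$ set to zero. Indices in $S=\operatorname{supp}(x)$ are *true*, and the others are *false*.

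We put $L=\log n$ and assume
$$s\ge2,\qquad K\log s\le L\le s^{1/4}.\tag{1}$$
For large $K$, this forces $s$ to be large.

Let $\mathcal X(\alpha)$ be the set of unit vectors with exactly $s$ nonzero entries such that
$$\max_p|x_p|\ge\alpha,\qquad \min_{p\in S}|x_p|\ge \frac1{2\sqrt s}.$$
A dominant entry is also assumed in [1, Theorem 5], with $\alpha=1/\sqrt2$.

For an index set $\Omega$, let $z(\Omega)$ be the least-squares fit to $y_r$ supported on $\Omega$. Let $Q_\Omega$ project onto the orthogonal complement of $\{a_p:p\in\Omega\}$, and let $r(\Omega)=Q_\Omega y_r$. The *score* of $\Omega$ is
$$F(\Omega)=\bigl|\{i:[y_o]_i\langle b_i,z(\Omega)\rangle\ge0\}\bigr|.$$
For $p\notin\Omega$, we have the update formula
$$z(\Omega\cup p)=z(\Omega)+\omega(e_p-v),\qquad \omega=\frac{\langle a_p,r(\Omega)\rangle}{\|Q_\Omega a_p\|^2},\tag{2}$$
where $v$ is $(A_r)_\Omega^\dagger a_p$ padded with zeros.

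### B. Basic Properties of Random Matrices

*Lemma 1 (Singular values [14], [15, Proposition 10.4]): Let $G$ be an $m\times k$ standard normal matrix with $m\ge k+4$. For $t\ge 0$, with probability at least $1-2e^{-t^2/2}$, all its singular values are within $\sqrt k+t$ of $\sqrt m$. For $t\ge1$,*
$$\mathbb P\Bigl\{\|G^\dagger\|\ge \frac{e\sqrt m}{m-k+1}\,t\Bigr\}\le t^{-(m-k+1)}.$$

*Lemma 2 (Correlation of signs [16]): For unit vectors $u,u'$ and a standard normal vector $b$,*
$$\mathbb E\bigl[\operatorname{sign}\langle b,u\rangle\operatorname{sign}\langle b,u'\rangle\bigr]=\tfrac2\pi\arcsin\langle u,u'\rangle .$$

Thus, for unit $x$ and given $A_r$, the score $F(\Omega)$ is binomial with $m_o$ trials and success probability
$$\frac12+\frac1\pi\arcsin\frac{\langle x,z(\Omega)\rangle}{\|z(\Omega)\|}.\tag{3}$$

### C. Binary Inequality Checking

**Algorithm 1** of [1] starts from $\Omega_0=\varnothing$. Iteration $j=1,\dots,s$ lists the $\kappa_j=\lfloor(s-j+1)n/s\rfloor$ indices $p\notin\Omega_{j-1}$ with the largest $|\langle a_p,r(\Omega_{j-1})\rangle|$. It adds the listed index that maximizes $F(\Omega_{j-1}\cup p)$.

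**Algorithm 2** of [1] starts from a set of size $s$. Each iteration adds the outside index giving the highest score, and then keeps the subset of size $s$ with the highest score. It stops when the set is unchanged.

Ties are not specified in [1]. When adding an index, we break ties by independent priorities $U_p$, uniform on $[0,1]$. When pruning, we keep the old set if it is a maximizer, and otherwise use any fixed rule. Algorithm 2 then stops within $m_o+1$ iterations.

Put $\zeta=n^{-1/3}$. For $|\Omega|\le s$ with $\Omega\ne S$, let $V_\Omega(a)$ be the probability that a standard normal variable exceeds $|\langle a,r(\Omega)\rangle|/\|r(\Omega)\|$ in absolute value.

*Lemma 3 (Candidate lists and the first iteration): Let $x\in\mathcal X(\alpha)$ and $m_r\ge1.5s$, and assume (1) with $K=K(\alpha)$ large. With probability $1-O(1/n)$, the following hold.*

*(a) For every $j\le s$ and every current support $\Omega$ of size $j-1$, the list contains each $p\notin\Omega$ with $V_\Omega(a_p)<\kappa_j/n-\zeta$, and no $p$ with $V_\Omega(a_p)>\kappa_j/n+\zeta$.*

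*(b) If $m_o\ge s$, the first index $p_1$ chosen by Algorithm 1 satisfies $|x_{p_1}|\ge\alpha/2$.*

*Proof:* See Appendix A.

## III. Lower Bounds for Binary Inequality Checking

For $0<\alpha\le3/4$, define
$$x^{(\alpha)}=\alpha e_1+\gamma(e_2+\dots+e_s),\qquad\gamma=\sqrt{\frac{1-\alpha^2}{s-1}}.$$
This signal belongs to $\mathcal X(\alpha)$. The following known observation shows that it is easy to recover.

*Proposition 1 (Thresholding; cf. [4], [5]): If $m_r\ge s$ and $m_o\ge Cs\log n$, each $x\in\mathcal X(\alpha)$ can be recovered exactly in polynomial time with probability at least $1-1/n$.*

*Proof:* Entry $p$ of $A_o^*y_o/m_o$ is an average of independent sub-Gaussian variables with mean $\sqrt{2/\pi}\,x_p$. With the stated probability, all entries are within $1/(6\sqrt s)$ of their means. The $s$ largest magnitudes then identify $S$, and $z(S)=x$. ∎

### A. Support Detection

*Theorem 1 (Failure of Algorithm 1): There is an absolute constant $\alpha_0\in(0,1/2]$ with the following property. Let $0<\alpha\le3/4$ and $x=x^{(\alpha)}$, and let $K=K(\alpha)$ be large enough. Assume (1) and*
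$$1.5s\le m_r\le \frac{s\log n}{K},\qquad m_o\le\frac{\sqrt s\,m_r}{K}.\tag{4}$$
*Put $s_0=\lfloor s\min\{1,\alpha_0^2/\alpha^2\}\rfloor$. With probability at least $1-n^{-1/20}$, at most $50s\log s/\log n$ of the first $s_0$ indices chosen by Algorithm 1 are true.*

*Proof:* See Appendix B.

For $\alpha\le\alpha_0$, the theorem covers the whole run, and the output satisfies
$$\|x-\hat x\|^2\ge1-\alpha^2-\frac{50\log s}{\log n}.$$
For $\alpha=3/4$, the signal meets the signal hypothesis of [1, Theorem 5], and a constant fraction of its support is still missed.

The intuition is as follows. A true index with entry $\gamma$ raises the expected score by about $m_o/s$. A step of length $s^{-1/2}$ in any new direction flips about $m_o/\sqrt s$ inequalities. The best of polynomially many false steps thus gains about $(m_oL/\sqrt s)^{1/2}$ by chance. The two gains balance at $m_o\approx s^{3/2}L$. The proof must also handle the reuse of the same data in every iteration.

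### B. Support Modification

*Theorem 2 (Failure of Algorithm 2): Let $0<\alpha\le\alpha_0$ and $x=x^{(\alpha)}$. Assume (1) and (4) with $K=K(\alpha)$ large enough. Each of the following holds with probability at least $1-n^{-1/20}$.*

*(a) If $m_o\ge Ks\log n$ and the initial guess is a fixed set $\Omega_0$ with $\Omega_0\cap S=\{1\}$, then Algorithm 2 never adds any of the indices $2,\dots,s$.*

*(b) Let $\lambda>0$, and let $K'=K'(\alpha,\lambda)$ be large enough. If $m_r\ge\lambda s\log n$, $m_o\ge K's\log n$, and $n\ge s^{K'}$, then Algorithm 2, started from the output of Algorithm 1, returns at most $50s\log s/\log n$ true indices.*

*Proof:* See Appendix B.

Part (b) concerns the initialization used in the experiments of [1].

## IV. A Nearly Matching Upper Bound

*Theorem 3 (Successful detection of most of the support): Let $\alpha,\varepsilon,\lambda\in(0,1)$, and let $K=K(\alpha,\varepsilon,\lambda)$ be large enough. Assume (1) and*
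$$\lambda s\log n\le m_r\le s\log n,\qquad m_o\ge Ks^{3/2}\log^2n\,\log s.$$
*For each $x\in\mathcal X(\alpha)$, with probability at least $1-n^{-1/20}$, Algorithm 1 returns at least $(1-\varepsilon)s$ true indices.*

*Proof:* See Appendix C.

To compare the bounds, fix $\alpha\le\alpha_0$, $\varepsilon>0$, and a small $\lambda$. Let $m_r=\lceil\lambda s\log n\rceil$, and assume (1) with $K$ large. With high probability, the fraction of the support of $x^{(\alpha)}$ found by Algorithm 1 is
$$\begin{cases}\text{at most }\varepsilon,&\text{if } m_o\le c\,s^{3/2}\log n,\\ \text{at least }1-\varepsilon,&\text{if } m_o\ge C\,s^{3/2}\log^2n\log s.\end{cases}$$

## V. Conclusions

Under (1), the requirement $m_r\ge n$ for Algorithm 1 can be lowered to any small constant multiple of $s\log n$, for noiseless recovery of most of the support of signals in $\mathcal X(\alpha)$. The algorithm then needs $s^{3/2}$ bits in the worst case, up to logarithmic factors. This is a factor $\sqrt s$ more than thresholding needs, and no sharper analysis can remove the loss.

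We leave open the gap of $\log n\log s$ between the bounds, the threshold for recovering every true index, and an upper bound for Algorithm 2. Our constants are large, so the results do not address the noisy experiments at $n=256$ in [1].

## Appendix A: Proof of Lemma 3

In all appendices, we write $A=A_r$, $y=y_r$, $m=m_r$, and $M=m_o$. An event is *likely* if it has probability $1-O(1/n)$. By (1), a failure probability $e^{-cs}$ is small enough for this. We ignore null events.

(a) Fix $\Omega$, put $\kappa=\kappa_j/n$, and condition on the columns in $\Omega\cup S$. For the other indices, of which there are at least $n-2s$, the values $V_\Omega(a_p)$ are independent and uniform on $[0,1]$. Note that $2s\le\zeta n/2$.

By Hoeffding's inequality, except with probability $2e^{-n^{1/3}/2}$, at most $\kappa n$ indices outside $\Omega$ have a value below $\kappa-\zeta$, and at least $\kappa n$ have a value at most $\kappa+\zeta$. A union bound over at most $n^s$ sets proves (a).

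(b) Each $z(\{p\})$ is a multiple of $e_p$. For an index with $|x_p|\ge\alpha$, this multiple has the sign of $x_p$ except with probability $2e^{-c\alpha^2m}$. By (3), its expected score then exceeds that of every index with $|x_q|<\alpha/2$ by at least $\alpha M/(2\pi)$. By Hoeffding's inequality, it is likely that all $n$ scores are within $\alpha M/20$ of their means. Since $\kappa_1=n$, the claim follows. ∎

## Appendix B: Proofs of Theorems 1 and 2

Call $2,\dots,s$ the *tail* indices. Let $\beta_p$ be column $p$ of $A_o$, and let $P_0$ be the common law of the independent triples $\xi_p=(a_p,\beta_p,U_p)$. Current supports below satisfy $|\Omega|\le s$ and $\Omega\neq S$.

A set $R$ is *small* if $1\in R\subset S$ and $|R|\le\alpha^2s/2$. In that case, $\|x_R\|^2\le2\alpha^2$ and $|S\setminus R|\ge s/2$.

### Step 1: Every added column lies in a set of small measure

For $\xi=(a,\beta,U)$, let $\Phi_\Omega(\xi)$ be $U$ plus the score obtained by adjoining the columns $a,\beta$ to $\Omega$, keeping $y$ and $y_o$ fixed. Both algorithms add the candidate maximizing $\Phi_\Omega(\xi_p)$.

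Put $\kappa=\kappa_{|\Omega|+1}/n$ if $|\Omega|<s$, and $\kappa=1$ otherwise. Then $\kappa\ge1/(2s)>4\zeta$. Under $P_0$, $V_\Omega(a)$ is uniform and $\Phi_\Omega$ has no atoms. Hence we can choose a level $\phi$ such that
$$E'_\Omega=\{\xi:V_\Omega(a)<\kappa-\zeta,\ \Phi_\Omega(\xi)\ge\phi\}$$
has measure $\zeta$. Define
$$E_\Omega=E'_\Omega\cup\{\xi:|V_\Omega(a)-\kappa|\le\zeta\}.$$
This set has measure at most $3\zeta$ and depends only on $y$, $y_o$, and the columns in $\Omega$.

For fixed $\Omega$, the probability that no triple outside $\Omega\cup S$ lies in $E'_\Omega$ is at most $(1-\zeta)^{n-2s}$. It is therefore likely that such a triple exists for every $\Omega$. By Lemma 3(a), it is a candidate, and every candidate has $V_\Omega\le\kappa+\zeta$. Thus it is likely that
$$\xi_p\in E_\Omega\quad\text{whenever either algorithm adds $p$ to $\Omega$.}\tag{5}$$

### Step 2: A hidden true column rarely lies in this set

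Call $a$ *regular* for $\Omega$ if
$$|\langle a,r(\Omega)\rangle|\le2\sqrt L\,\|r(\Omega)\|,\qquad\|Q_\Omega a\|^2\ge m/6.$$
Since $Q_\Omega$ has rank at least $m/3$, the irregular vectors have $P_0$-measure at most $\zeta$.

Compute $\omega$ and $v$ from $a$ as in (2). Put $u=z(\Omega)-\omega v$, which is supported on $\Omega$. For small $R$, define
$$\tau_i=-\frac{\langle b_i,u\rangle}{\omega},\qquad h_i=\langle b_i,x_R\rangle,\qquad W(R,\Omega,a)=\sum_{i=1}^M(1+h_i^2)e^{-\tau_i^2/4}.$$
Given $a$, the function $\Phi_\Omega$ depends on $\beta$ only through the bits $\mathbf 1\{[\beta]_i>\tau_i\}$.

Let $\mathcal G_R$ be generated by $y$, $y_o$, and all $\xi_q$ with $q\notin S\setminus R$. The average $\mu$ of the columns $a_q$, $q\in S\setminus R$, is $\mathcal G_R$-measurable because their coefficients in $x$ are equal.

For $p\in S\setminus R$, let $H(R,\Omega,p)$ be the event that both of the following hold:

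- $\|\mu\|^2\le18m/s$ and $\max_i|h_i|\le2\sqrt s$;
- either $a_p$ is irregular, or $\xi_p\in E_\Omega$ and $W(R,\Omega,a_p)\le c_1sL$.

We claim that, for a suitable absolute constant $c_1>0$,
$$\mathbb P\{H(R,\Omega,p)\mid\mathcal G_R\}\le n^{-1/10}\tag{6}$$
for every $\mathcal G_R$-measurable $\Omega$ disjoint from $S\setminus R$.

Condition on $\mathcal G_R$, and assume the first item holds. Then $a_p$, $U_p$, and the entries of $\beta_p$ are independent. With $s'=|S\setminus R|$, the law of $a_p$ is $N(\mu,(1-1/s')I)$. Its likelihood ratio against the standard normal law has second moment
$$(1-s'^{-2})^{-m/2}\exp\frac{\|\mu\|^2}{1+1/s'}\le e^{19m/s}\le n^{1/20}.\tag{7}$$

Let $\Psi$ be the standard normal distribution function, and put $\sigma_0^2=(s'-1)\gamma^2\ge1/5$. The likelihood ratio of $[\beta_p]_i$ is $\ell_i=e^{\psi_i}/\mathbb Ee^{\psi_i}$, where
$$\psi_i(t)=\log\Psi\Bigl(\frac{[y_o]_i(h_i+\gamma t)}{\sigma_0}\Bigr)-\log\Psi\Bigl(\frac{[y_o]_ih_i}{\sigma_0}\Bigr).$$
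Here expectations and $L^4$ norms refer to a standard normal $t$.

Put $\theta_i=(1+|h_i|)/\sqrt s\le3$. The inequality $0\le(\log\Psi)'(w)\le1+|w|$ gives
$$|\psi_i(t)|\le C\theta_i|t|+Ct^2/s.$$
Hence $\|e^{\psi_i}-1\|_{L^4}\le C\theta_i$, and Jensen's inequality gives $\mathbb Ee^{\psi_i}\ge1/C$. It follows that $\|\ell_i-1\|_{L^4}\le C\theta_i$. All these constants are absolute.

Given $a$, the less likely value of bit $i$ has $P_0$-probability $\pi_i\le\min\{1/2,e^{-\tau_i^2/2}\}$. By Hölder's inequality, the change of law alters this probability by at most $C\theta_i\pi_i^{3/4}$. The likelihood ratio of the bit therefore has second moment at most
$$1+\frac{C^2\theta_i^2\pi_i^{3/2}}{\pi_i(1-\pi_i)}\le1+\frac{C_0}{s}(1+h_i^2)e^{-\tau_i^2/4}.$$
Set $c_1=1/(20C_0)$. When $W\le c_1sL$, the product of these moments is at most $n^{1/20}$.

Apply the Cauchy–Schwarz inequality to $a$ in the irregular case, and to $(a,\text{bits},U)$ in the other case. Using (7), the probability in (6) is at most
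$$(\zeta n^{1/20})^{1/2}+(3\zeta n^{1/10})^{1/2}\le n^{-1/10}.$$

### Step 3: The quantity $W$ is uniformly small

Set
$$\alpha_0^2=\min\{c_1/160,\,1/4\},\qquad t=\frac1{32\alpha^2},\qquad c_2=\frac{\alpha_0^2e^{-t}}3.$$
By Lemma 1 and Gaussian tail bounds, it is likely that
$$\|y\|\le2\sqrt m,\quad \frac{\langle a_1,y\rangle}{\|a_1\|}\ge\frac{\alpha\sqrt m}2,\quad\|A_S\|\le3\sqrt m,\quad\max_{|T|\le s+1}\|A_T\|\le4\sqrt{sL}.\tag{8}$$
Call $\Omega$ *anchored* if $\|Az(\Omega)\|\ge\alpha\sqrt m/4$. By (8), every support containing $1$ is anchored. Call $\Omega$ *safe* if it is anchored or if $M\le c_2sL$.

Condition on a matrix $A$ satisfying (8). Fix a small $R$, a safe $\Omega$, and $p\notin\Omega$ with $a_p$ regular. The pairs $(h_i,\tau_i)$ are now independent centered Gaussian pairs. Let $\sigma=\|u\|/|\omega|$ be the standard deviation of $\tau_i$, and put $\rho=\min\{1,1/\sigma\}$.

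If $\Omega$ is anchored, then
$$|\omega|\le24\sqrt{L/m},\qquad\sqrt{\|u\|^2+\omega^2}=\|z(\Omega\cup p)\|\ge\frac{\alpha\sqrt m}{16\sqrt{sL}}.$$
By (1), the first bound is less than half the second. Hence $\rho\le C\sqrt s\,L/(\alpha m)$. By (4), every safe $\Omega$ thus satisfies $\rho M\le c_2sL$.

Let $Z=(1+h^2)e^{-\tau^2/4}$ be one summand of $W$. By convexity,
$$\mathbb Ee^{tZ}\le1+e^t\,\mathbb Ee^{th^2-\tau^2/4}\le1+3e^t\rho.$$
To check the last inequality when $\sigma<1$, use $t\operatorname{Var}h\le1/16$. When $\sigma\ge1$, write $\tau=\sigma G$ and $h=dG+h'$, where $G$ is standard normal and independent of $h'$. Then $th^2\le G^2/8+2th'^2$, so the expectation is at most $(4/3)^{1/2}(1+\sigma^2/4)^{-1/2}\le3/\sigma$.

Since $tc_1s\ge5s_0$ and $s_0\ge\alpha_0^2s$, Markov's inequality gives
$$\mathbb P\{W>c_1sL\mid A\}\le\exp(3e^t\rho M-tc_1sL)\le n^{-4s_0}.$$
There are at most $2^sn^{s_0+2}\le n^{2s_0}$ triples $(R,\Omega,p)$ with $|\Omega|\le s_0$, so we may take a union bound.

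Also, (8) gives $\|\mu\|^2\le18m/s$ for all small $R$. It is likely that $\|(b_i)_S\|\le2\sqrt s$ for all $i$, which bounds every $h_i$. Together with (5), this shows that the following statement is likely.

> **(★)** Whenever an algorithm adds a tail index $p$ to a safe support $\Omega$ with $|\Omega|\le s_0$, the event $H(R,\Omega,p)$ holds for every small $R$ not containing $p$.

### Step 4: Removing the dependence between iterations

Consider the first $s_0$ iterations of Algorithm 1, followed by Algorithm 2 if $s_0=s$. There are at most $s+M+1\le s^2$ iterations. Put
$$k=\lceil40s\log(s+1)/L\rceil\le50s\log s/L.$$

A *script* consists of distinct tail indices $p_1,\dots,p_k$, times $t_1<\dots<t_k\le s^2$, and integers $\nu_1,\dots,\nu_s\in\{0,\dots,s\}$. It defines a run of $s^2$ iterations in which each tail index is hidden until it is first added.

- At time $t_l$, the run adds $p_l$.
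- At any other time $j\le s$, it lists the $\kappa_j-\nu_j$ unhidden indices outside the support with the largest correlations, or all of them if there are fewer. It adds the best listed index.
- At any other time, it adds the best unhidden index outside the support.
- At times $j>s$, it then prunes as Algorithm 2 does.

Let $R_l=\{1,p_1,\dots,p_{l-1}\}$, which is small for large $K$. The scripted support $\Omega^{(l)}$ just before time $t_l$ is $\mathcal G_{R_l}$-measurable and disjoint from $S\setminus R_l$. The event $H(R_l,\Omega^{(l)},p_l)$ is $\mathcal G_{R_{l+1}}$-measurable. By (6), all $k$ of these events hold with probability at most $n^{-k/10}$.

The probability that this happens for some script is at most
$$s^{3k}(s+1)^sn^{-k/10}\le(s+1)^sn^{-k/20}\le(s+1)^{-s}\le1/n.$$

Suppose the actual run adds $k$ distinct tail indices. Record the first $k$ of them, their first addition times, and the number $\nu_j$ of not yet added tail indices in each list. The resulting script reproduces the actual run through the $k$th of these additions. By (★), the following statement is therefore likely.

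> **(★★)** If the run adds $k$ distinct tail indices, then one of the first $k$ is first added to an unsafe support.

### Step 5: Proof of Theorem 1

If $M\le c_2sL$, every support is safe. Otherwise $M\ge s$, and Lemma 3(b) shows that the first chosen index is $1$. All later supports of Algorithm 1 are then anchored.

In both cases, (★★) shows that fewer than $k$ tail indices are chosen in the first $s_0$ iterations. Counting the index $1$, at most $k$ true indices are chosen. ∎

### Step 6: Proof of Theorem 2

Here $s_0=s$. By Hoeffding's inequality and a union bound, it is likely that
$$\bigl|F(T)-\mathbb E[F(T)\mid A]\bigr|\le\sqrt{MsL}\qquad\text{whenever }1\le|T|\le s+1.\tag{9}$$

(a) We have $z(\Omega_0)=\alpha e_1+\sqrt{1-\alpha^2}\,A_{\Omega_0}^\dagger g$, where $g$ is standard normal and independent of $A_{\Omega_0}$. By Lemma 1, it is likely that $\|A_{\Omega_0}^\dagger\|\le17/\sqrt m$. It is then also likely that $\|z(\Omega_0)\|\le30$ and $[z(\Omega_0)]_1\ge\alpha/2$. The cosine in (3) is thus at least $\alpha^2/60$.

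By (9) and $M\ge KsL$, the score of $\Omega_0$ exceeds that of every support of size $s$ disjoint from $S$. Consider Algorithm 2 with all tail indices forbidden. This run is $\mathcal G_{\{1\}}$-measurable. Its score never decreases, so its supports contain $1$ and are anchored.

Suppose the actual run first adds a tail index $p$ at time $j$. Its current support $\Omega$ is that of the restricted run, and (★) gives $H(\{1\},\Omega,p)$. By (6), the union of these events over $j$ and $p$ has probability at most $s^3n^{-1/10}$. This proves (a).

(b) By Lemma 3(b), Algorithm 1 adds tail indices only to anchored supports. In view of (★★), it suffices to show that Algorithm 2 does not first add any of the first $k$ tail indices to an unanchored support.

Lemma 1 with $t=e^{9/\lambda}$ and a union bound show that, likely, $\|A_T^\dagger\|\le C(\lambda)/\sqrt m$ for all $|T|=s+1$. Let $\Omega$ be unanchored. Then $1\notin\Omega$, and (8) gives
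$$\langle a_1,r(\Omega)\rangle\ge\|a_1\|\,\alpha\sqrt m/4.$$
By (2), $[z(\Omega\cup1)]_1\ge\alpha/12$, while $\|z(\Omega\cup1)\|\le2C(\lambda)$. The cosine in (3) for $\Omega\cup1$ is therefore at least $\alpha^2/(24C(\lambda))$.

If $\Omega\cup p$ omits $1$ and has at most $k$ tail indices, its cosine is at most $\gamma\sqrt k\le10/\sqrt{K'}$. For large $K'$, (9) gives $F(\Omega\cup1)>F(\Omega\cup p)$, so $p$ is not added. ∎

## Appendix C: Proof of Theorem 3

We compare many false choices with true candidates that were rejected. The main point is that these comparisons are only weakly correlated.

We first choose a small $\eta<\varepsilon/4$ depending on $\alpha,\varepsilon,\lambda$, and then a large $K$. Constants in $O(\cdot)$ depend only on $\alpha,\varepsilon,\lambda$. Those in $O_\eta(\cdot)$ may also depend on $\eta$. Put $k=4\lfloor\eta s/4\rfloor\in[\eta s/2,\eta s]$.

### Step 1: Paths

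A *path* is a sequence $p_1,\dots,p_t$ of $t\le s$ distinct indices that has $|x_{p_1}|\ge\alpha/2$, contains exactly $k$ false indices, and omits at least $\varepsilon s$ true indices. There are at most $(s+2)^sn^k\le n^{2k}$ paths. On the event of Lemma 3, if the algorithm returns fewer than $(1-\varepsilon)s$ true indices, then an initial segment of its choices is a path.

For a fixed path, let $\Omega_j=\{p_1,\dots,p_j\}$, and let $J_0$ be the positions of its last $k/2$ false indices. At least $\varepsilon s/2$ omitted true indices satisfy $x_q^2\le2/(\varepsilon s)$. From these, choose disjoint groups $\mathcal C_j$, $j\in J_0$, of size $\lfloor\varepsilon/(2\eta)\rfloor$ by a fixed rule. The groups use at most $\varepsilon s/4$ indices. The entries of $x$ outside the path and the groups therefore have squared norm at least $\varepsilon/8$.

By Lemma 1, it is likely that $\|A_T^*A_T/m-I\|\le\delta=O(\sqrt\eta)$ for every set $T$ consisting of $S$ and $k$ false indices. For $\Omega\subset T$ and $f,f'$ supported on $T\setminus\Omega$, this implies
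$$\|A_\Omega^\dagger Af\|\le2\delta\|f\|,\qquad\Bigl|\frac{\langle Q_\Omega Af,Q_\Omega Af'\rangle}{m}-\langle f,f'\rangle\Bigr|\le\delta\|f\|\|f'\|.\tag{10}$$
The second bound holds because a Schur complement of $A_T^*A_T/m$ also has its spectrum in $[1-\delta,1+\delta]$. In particular, for $j\ge1$,
$$\|z(\Omega_j)-x_{\Omega_j}\|\le2\delta,\qquad \frac\alpha4\le\|z(\Omega_j)\|\le2,\qquad \frac{\varepsilon m}{16}\le\|r(\Omega_j)\|^2\le2m.\tag{11}$$

### Step 2: Every path has many typical positions

For $j\in J_0$, write $\Omega=\Omega_{j-1}$, $z=z(\Omega)$, and $\mu=\langle x,z\rangle/\|z\|^2$. Let $\mathcal W_j$ consist of

- the vectors $x$, $z$, and $x_\Omega-\mu z$;
- the normalized fits on $\Omega_{i-1}\cup p$, for $i\in J_0$, $i<j$, and $p\in\{p_i\}\cup\mathcal C_i$;
- the pairwise differences of these normalized fits.

This set has at most $s^2+3$ elements.

Expose $y$ first. Then expose $a_{p_1},a_{p_2},\dots$ in order, exposing the columns of $\mathcal C_j$ one by one just after $a_{p_j}$. When $a_p$ is about to be exposed, let $f$ be $x$ restricted to the unexposed indices. Then $Af$ is known and $\|f\|^2\ge\varepsilon/8$. The conditional law of $a_p$ is Gaussian, with mean
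$$\bar a_p=x_pAf/\|f\|^2$$
and covariance at most $I$.

For $p\in\{p_j\}\cup\mathcal C_j$, let $g_p$ be the largest absolute component of $a_p-\bar a_p$ along the directions of $r(\Omega)$ and $(A_\Omega^\dagger)^*w_\Omega$, $w\in\mathcal W_j$. These directions are already known. Hence the conditional expectation of $e^{g_p^2/4}$ is at most $\sqrt2(s^2+4)\le s^3$.

There are at most $s$ such columns, so
$$\mathbb P\Bigl\{\sum_p g_p^2>20kL\Bigr\}\le s^{3s}n^{-5k}\le n^{-4k}.$$
It is therefore likely that the sum is at most $20kL$ for every path.

Each path then has a set $J\subset J_0$ of $k/4$ positions at which $g_{p_j}^2+\sum_{q\in\mathcal C_j}g_q^2\le80L$. For $j\in J$, choose $q_j\in\mathcal C_j$ minimizing $g_q$. Since $m\ge\lambda sL$,
$$g_{p_j}/\sqrt m=O(s^{-1/2}),\qquad g_{q_j}/\sqrt m=O(\sqrt{\eta/s}).$$
These choices depend only on $A$ and the path.

For $p\in\{p_j,q_j\}$, let $\omega_p,v_p$ be as in (2). By (10),
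$$\langle\bar a_p,r(\Omega)\rangle=x_pm(1+O(\delta)),\qquad\|Q_\Omega a_p\|^2=m(1+O(\delta)),\qquad\|A_\Omega^\dagger\bar a_p\|=O(\delta|x_p|).$$
Adding the fluctuations controlled by $g_p$, we obtain for $j\in J$
$$\omega_{p_j}=O(s^{-1/2}),\qquad\omega_{q_j}=x_{q_j}+O(\sqrt{\eta/s}),\tag{12}$$
$$\|v_p\|\le2\delta,\qquad\langle v_p,w\rangle=O(\|w\|/\sqrt s)\quad(w\in\mathcal W_j).\tag{13}$$

By (11) and (12), $|\langle a_{q_j},r(\Omega)\rangle|/\|r(\Omega)\|\ge\sqrt{\lambda L}/6$. Thus $V_\Omega(a_{q_j})\le n^{-\lambda/72}\le1/(4s)$. By Lemma 3(a), $q_j$ belongs to the candidate list of $\Omega_{j-1}$.

### Step 3: The rejected candidate has a better angle

Let $u_j$ and $u_j'$ be the normalized fits on $\Omega_{j-1}\cup p_j$ and $\Omega_{j-1}\cup q_j$, respectively. By (12) and (13), either update $z'=z+\omega_p(e_p-v_p)$ changes $\langle x,z\rangle$ and $\|z\|^2$ by $O(1/s)$. Taylor's formula gives
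$$\|z\|\Bigl(\frac{\langle x,z'\rangle}{\|z'\|}-\frac{\langle x,z\rangle}{\|z\|}\Bigr)=\omega_px_p-\omega_p\langle x_\Omega-\mu z,v_p\rangle-\frac\mu2\omega_p^2(1+\|v_p\|^2)+O(s^{-2}).$$

The vector $\mu z$ is the projection of $x_\Omega$ onto the line of $z$. Hence (11) gives $\|x_\Omega-\mu z\|\le2\delta$ and $\mu=1+O(\delta)$. For $p=p_j$, the right side is at most $O(\sqrt\eta/s)$. For $p=q_j$, it equals $x_{q_j}^2/2+O(\sqrt\eta/s)$. Since $x_{q_j}^2\ge1/(4s)$, for small $\eta$ we get
$$\langle x,u_j'\rangle-\langle x,u_j\rangle\ge\frac1{20s}.$$

Now condition on a matrix $A$ satisfying the likely events above and Lemma 3(a). For a standard normal row $b$, define
$$D_j=\tfrac12\operatorname{sign}\langle b,x\rangle\bigl(\operatorname{sign}\langle b,u_j\rangle-\operatorname{sign}\langle b,u_j'\rangle\bigr),\qquad Y(b)=\sum_{j\in J}D_j.$$
By Lemma 2,
$$\mathbb EY\le-c_3,\qquad c_3=\frac{\eta}{160\pi}.\tag{14}$$
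If the algorithm follows the path, it prefers $p_j$ to the listed index $q_j$ for every $j\in J$. Consequently,
$$\sum_{i=1}^MY(b_i)\ge0.\tag{15}$$
It remains to show that (15) has very small probability.

### Step 4: The candidate lists keep the fits apart

We need only consider paths in which every $p_i$ belongs to the list of $\Omega_{i-1}$. This is a condition on $A$ alone. Write $r_i=r(\Omega_i)$.

For $i>k/2$, Lemma 3(a) gives $V_{\Omega_{i-1}}(a_{p_i})\le1-\eta/8$. Hence $|\langle a_{p_i},r_{i-1}\rangle|\ge\eta\|r_{i-1}\|/8$. By (10) and (11),
$$\|r_{i-1}\|^2-\|r_i\|^2=\frac{\langle a_{p_i},r_{i-1}\rangle^2}{\|Q_{\Omega_{i-1}}a_{p_i}\|^2}\ge\frac{\eta^2\varepsilon}{2048}.$$
For $j<l$ in $J$, we have $Q_{\Omega_j}Az(\Omega_l)=r_j-r_l$, whose squared norm is $\|r_j\|^2-\|r_l\|^2$. Applying (10) and (11) again yields
$$\|(u_l)_{\Omega_j^c}\|^2\ge c_\eta\,\frac{l-j}m\tag{16}$$
for a constant $c_\eta>0$.

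### Step 5: The second moment of $Y$

Put $w_j=u_j-u_j'$. Then $\|w_j\|=O(s^{-1/2})$, so Lemma 2 gives $\mathbb ED_j^2=O(s^{-1/2})$.

Fix $j<l$ in $J$. Each $w\in\{u_j,u_j',w_j\}$ belongs to $\mathcal W_l$ and vanishes at $p_l$ and $q_l$. By (12) and (13), both updates at position $l$ change the inner product of the fit with $w$ by $O(\|w\|/s)$. They change its norm by $O(1/s)$. Therefore
$$\langle w_l,w\rangle=O(\|w\|/s).\tag{17}$$

Let $\Delta=(1-\langle u_j,u_l\rangle^2)^{1/2}$. We claim that
$$|\mathbb ED_jD_l|=O(s^{-3/2}\Delta^{-2}).\tag{18}$$
Let $C_1$ be a large constant. If $\Delta\le C_1/\sqrt s$, the claim follows from $|\mathbb ED_jD_l|\le\mathbb ED_j^2$.

Otherwise, define $\Gamma(\sigma,\tau)=\langle u_j-\sigma w_j,\,u_l-\tau w_l\rangle$ on $[0,1]^2$. We have $\langle w_j,u_j\rangle=\|w_j\|^2/2$, and the component of $u_l$ orthogonal to $u_j$ has norm $\Delta$. Together with (17), this gives
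$$\Gamma_\sigma=O(\Delta/\sqrt s),\qquad\Gamma_\tau=O(1/s),\qquad\Gamma_{\sigma\tau}=O(s^{-3/2}).$$
For large $C_1$, it follows that $1-\Gamma^2\ge\Delta^2/2$ on the whole square.

The factor $\operatorname{sign}\langle b,x\rangle$ cancels in $D_jD_l$. By Lemma 2, $2\pi\,\mathbb ED_jD_l$ is the mixed difference of $\arcsin\Gamma$ over the corners of the square. Thus
$$\mathbb ED_jD_l=\frac1{2\pi}\int_0^1\!\!\int_0^1\Bigl(\frac{\Gamma_{\sigma\tau}}{(1-\Gamma^2)^{1/2}}+\frac{\Gamma\,\Gamma_\sigma\Gamma_\tau}{(1-\Gamma^2)^{3/2}}\Bigr)d\sigma\,d\tau,$$
which proves (18).

Since $u_j$ is supported on $\Omega_j$, (16) gives $\Delta^2\ge c_\eta(l-j)/m$. Summing (18) and using $m\le sL$, we obtain
$$\mathbb EY^2=O_\eta(\sqrt s\,L\log s).\tag{19}$$

### Step 6: The tail of $Y$

Fix an integer $\nu\ge\log s$. Choose $\vartheta=O(\sqrt{\nu/s})$ so that $\max_{j\in J}|\langle b,w_j\rangle|\le\vartheta$ except with probability $e^{-\nu}$. On that event,
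$$|Y|\le N:=\bigl|\{j\in J:|\langle b,u_j\rangle|\le\vartheta\}\bigr|.$$

For $j<l$ in $J$, condition on $b_{\Omega_j}$. By (16), the conditional probability that $|\langle b,u_l\rangle|\le\vartheta$ is $O_\eta\bigl(\vartheta\sqrt{m/(l-j)}\bigr)$. Without conditioning, the same bound holds with $j=0$, because $m\ge s$.

Apply this successively to increasing $\nu$-tuples in $J$, with gaps $d_1,\dots,d_\nu\ge1$. We have
$$\sum_{d_1+\dots+d_\nu\le s}\ \prod_i d_i^{-1/2}\le e^\nu\Bigl(\sum_{d\ge1}d^{-1/2}e^{-\nu d/s}\Bigr)^\nu\le e^\nu\Bigl(\frac{\pi s}\nu\Bigr)^{\nu/2}.$$
Hence $\mathbb E\binom N\nu\le(C_2\sqrt m)^\nu$, where $1\le C_2=O_\eta(1)$. Since $\binom N\nu\ge(N/\nu)^\nu$ for $N\ge\nu$, Markov's inequality gives
$$\mathbb P\{|Y|\ge eC_2\nu\sqrt m\}\le2e^{-\nu}.\tag{20}$$

### Step 7: The union bound

Let $\theta=c_4/(\sqrt s\,L\log s)$ and $\nu_0=\lceil5\log s\rceil$. For a small constant $c_4$, we have $\theta eC_2\nu_0\sqrt m\le1/2$. Using $|Y|\le s$, (19), and (20),
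$$\mathbb E\bigl[Y^2e^{\theta|Y|}\bigr]\le2\,\mathbb EY^2+2s^2\sum_{\nu\ge\nu_0}e^{(\nu+1)/2-\nu}=O_\eta(\sqrt s\,L\log s).$$
Decreasing $c_4$ if necessary, (14) yields
$$\mathbb Ee^{\theta Y}\le1-c_3\theta+\theta^2\,\mathbb E\bigl[Y^2e^{\theta|Y|}\bigr]\le e^{-c_3\theta/2}.$$

The rows $b_i$ are independent of each other and of $A$. Given $A$, the probability of (15) is therefore at most $e^{-c_3\theta M/2}$. This is at most $n^{-3s}$ when $M\ge Ks^{3/2}L^2\log s$.

A union bound over the at most $n^{2k}$ paths shows that, likely, the algorithm follows none of them. By Step 1, it returns at least $(1-\varepsilon)s$ true indices. ∎
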